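# On the Number of Vanishing Fourier Levels of Symmetric Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Fourier coefficients of a symmetric $f:\{0,1\}^k\to\{0,1\}$ fall into $k+1$ levels. Half of the levels may vanish for a simple reason: majority on an odd number of bits has no weight on positive even levels. We prove that this is essentially the only way to lose many levels. Unless all even levels strictly between $0$ and $k$ vanish, only $O(k^{1-c})$ of them do, where $c>0$ is absolute. The same holds for odd levels. Locally, any $\sqrt k$ consecutive levels in $[k/4,3k/4]$ contain at most $k^{1/3}\,\mathrm{polylog}(k)$ such zeros.

It follows that every non-linear symmetric Boolean function has either $(\frac12+o(1))2^k$ or $(1-o(1))2^k$ nonzero Fourier coefficients. For large $k$, computing $f(x\oplus y)$ deterministically therefore takes $k$ or $k+1$ bits of communication. Earlier results for general symmetric functions only exclude long runs of consecutive vanishing levels.

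## 1 Introduction

If $f:\{0,1\}^k\to\{0,1\}$ is symmetric, then its Fourier coefficient $\hat f(S)$ depends only on $j=|S|$. We write it as $\hat f(j)$, and say that level $j$ *vanishes* if $\hat f(j)=0$. For real-valued functions any set of levels can vanish, so every restriction on this set comes from the Boolean values.

Shpilka and Tal [ST10] showed that if $f$ is non-linear (neither constant, nor parity, nor its negation), then one of its first $O(k^{0.525})$ positive levels is nonzero. Von zur Gathen and Roche [GR97] had studied the corresponding problem for the last levels. Both works ask how far one must walk from an end of the spectrum to meet a nonzero level. Here we ask: *how many levels can vanish altogether?*

This is a question about scattered zeros. Even if no $t$ consecutive levels could vanish anywhere, we would only learn that a $1/t$ fraction of the levels is nonzero. Our answer resembles the Skolem–Mahler–Lech theorem: the zero set consists of full arithmetic progressions and a small remainder. The only progressions that occur are the even and the odd numbers.

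**Sparsity and communication.** The number of nonzero Fourier coefficients of $f$ is the rank of the matrix $(f(x\oplus y))_{x,y}$. For symmetric $f$, these are the communication matrices of all predicates of the Hamming distance. Almost all sets have size close to $k/2$, on the scale $\sqrt k$. To find the rank, we must therefore count zeros in windows of that length.

### 1.1 Our results

The levels form two *classes*, even and odd. A class is *null* if all its levels $j$ with $0<j<k$ vanish. This is easy to recognize. If $f(x)=F(|x|)$, then the class of $p\in\{0,1\}$ is null exactly when $F(i)+(-1)^pF(k-i)$ depends only on the parity of $i$. Both classes are null exactly when $f$ is linear. A vanishing level whose class is not null is an *accidental zero*.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds. Let $k\ge2$, let $0<\epsilon\le1/2$, and let $f:\{0,1\}^k\to\{0,1\}$ be symmetric. Every interval $I\subseteq[\epsilon k,(1-\epsilon)k]$ of length at most $\sqrt k$ contains at most $k^{1/3}(\epsilon^{-1}\log k)^C$ accidental zeros of $f$.*

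This determines the size of the spectrum asymptotically.

**Theorem 1.2.** *There are absolute constants $c,C>0$ such that the following holds. Let $f:\{0,1\}^k\to\{0,1\}$ be symmetric and non-linear. Put $\rho=1/2$ if one class is null, and $\rho=1$ otherwise. Then $f$ has $\rho k+O(k^{1-c})$ nonzero levels and $(\rho+O(k^{-1/6}\log^Ck))\,2^k$ nonzero Fourier coefficients.*

Let $\mathrm{CC}(f)$ be the deterministic communication complexity of $f(x\oplus y)$, where the transcript must determine the output. Trivially $\mathrm{CC}(f)\le k+1$.

**Theorem 1.3.** *For all large $k$, every non-linear symmetric Boolean $f$ has $\mathrm{CC}(f)\ge k$. If neither class is null then $\mathrm{CC}(f)=k+1$. If $F(i)=F(k-i)$ for all $i$ then $\mathrm{CC}(f)=k$.*

We do not claim that the exponent $1/3$ is optimal. Theorem 1.1 is also vacuous very near the two ends, so it gives no new bound on the minimal degree.

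### 1.2 Proof technique

We first view $\hat f(j)$, within one class, as an analytic function of $j$. Many zeros in a short interval make this function exponentially small nearby. Integrality then forces the symmetrized profile to follow a linear recurrence around weight $k/2$. This writes $\hat f(j)$ as a sum of real exponentials and a polynomial $Y(j)$, which comes from the weights outside the range of the recurrence.

Rolle's theorem removes the exponentials cheaply. The difficulty is $Y$, which may have linearly many real zeros. We must show that few of them are integers.

To do so, we write $Y$ as the inner product of a slowly varying vector and a rotating one. By Dirichlet's theorem, the rotation almost stops along progressions of some small difference $h$. On such a progression, $Y$ can keep changing sign only if a certain discrete Wronskian is tiny or has many zeros. We exclude this by bounding the Wronskian from below at a second place, where the speed of rotation is different.

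### 1.3 Related work

The minimal degree was studied in [MOS04, KLM⁺09, ST10], and the maximal degree in [GR97]. Sun and Wang [SW26] recently proved that at most $O(k^{1/3}\log^{2/3}k)$ consecutive top levels of a non-constant symmetric Boolean function can vanish.

Their paper is the closest to ours in method. They derive a central recurrence by a Pólya–Carlson argument and study its first failure, using a short annihilator, Jensen's formula and Dobrowolski's theorem. Our Lemma 4.1 uses the same ingredients, starting from scattered zeros in the interior of the spectrum. Their final step combines consecutive vanishing moments, which are not available here. The counting argument of Section 4 takes its place. That argument is related in spirit to Jarník's count of lattice points on curves [Jar26] and to the Wronskian method of [VP75].

For middle levels, Shi and Zhang [SZ08] proved that a non-linear symmetric $f$ has a nonzero level in $[k/8,7k/8]$ when $k$ is large. They deduced sparsity $2^{\Omega(k)}$ and $\mathrm{CC}(f)=\Theta(k)$. Ambainis, Gasarch, Srinivasan and Utis [AGSU] proved $\mathrm{CC}(f)\ge k-2$ for threshold and exact-weight functions. For those functions, the vanishing levels are the integer zeros of a single Krawtchouk polynomial, a classical subject (see [HS93]).

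### 1.4 Organization

Section 2 collects notation and standard tools. Section 3 derives Theorems 1.2 and 1.3 from Theorem 1.1. Section 4 proves Theorem 1.1 from a structure lemma, which is proved in Section 5.

## 2 Preliminaries

Logarithms are natural, and $c,C$ denote positive absolute constants. Put $L=\epsilon^{-1}\log k$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le L^Cy$, and $x\approx y$ if $x\lesssim y\lesssim x$. The *bulk* is the real interval $[\epsilon k/2,(1-\epsilon/2)k]$. The shift operator is $(\mathsf Sy)(j)=y(j+1)$.

For a finite real sequence $y$, let $\mathrm{alt}(y)$ be the greatest length of a subsequence whose terms are alternately $\ge0$ and $\le0$, starting with either. It is at least the number of zeros of $y$, and it is subadditive when $y$ is cut into blocks. The next two lemmas are standard, and are proved in Appendix A.

**Lemma 2.1 (Rolle).** *If $u>0$ and $y'_t=y_{t+1}-uy_t$, then $\mathrm{alt}(y)\le\mathrm{alt}(y')+1$.*

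**Lemma 2.2 (Jensen, Cartan).** *Let $\nu\ge1$, and let $\phi$ be analytic with $|\phi|\le e^\nu$ on $|z-z_0|\le10R$. Suppose $|\phi|\ge e^{-\nu}$ somewhere in $|z-z_0|\le R$. Then $\phi$ has $O(\nu)$ zeros in $|z-z_0|\le4R$. Moreover, $|\phi(z)|\ge k^{-O(\nu)}$ if $|z-z_0|\le R$ and $z$ is at distance at least $k^{-10}R$ from these zeros.*

The Mahler measure $\mathcal M(A)$ of a polynomial is the geometric mean of $|A|$ on the unit circle. It is multiplicative, at least $1$ for monic polynomials, and at most the Euclidean norm $\|A\|_2$ of the coefficients.

**Theorem 2.3 ([Dob79]).** *If $A\in\mathbb Z[z]$ has degree at most $k$, $A(0)\ne0$, and $\log\mathcal M(A)<c/\log^3k$, then $\pm A$ is a product of cyclotomic polynomials.*

### 2.1 Krawtchouk polynomials

Define $K_i(j)$ by
$$W_j(z)=(1-z)^j(1+z)^{k-j}=\sum_iK_i(j)z^i .$$
It is a polynomial in $j$ with leading term $(-2j)^i/i!$. For integers $0\le j\le k$ we have $\hat f(j)=2^{-k}\sum_iF(i)K_i(j)$ and $K_{k-i}(j)=(-1)^jK_i(j)$. With $K_{-1}=0$, the three-term recurrence is
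$$(i+1)K_{i+1}+(k-i+1)K_{i-1}=(k-2j)K_i. \tag{1}$$

For $1\le d<k/2$ put
$$\tau=k-2d+1,\quad b=\sqrt{d(k-d+1)},\quad \delta=\delta(j)=\tfrac{k-1}2-j,\quad \mathbf K=\begin{pmatrix}K_d+\frac bdK_{d-1}\\ K_d-\frac bdK_{d-1}\end{pmatrix}.$$
By (1), $\mathbf K$ never vanishes. Comparing coefficients in $(1+z)W_{j+1}=(1-z)W_j$ and $(1-z)W_j'=(k-j)W_{j+1}-jW_j$ gives
$$\mathbf K(j+1)=B(j)\mathbf K(j),\qquad B(j)=\frac1{k-j}\begin{pmatrix}\tau/2&b+\delta\\ \delta-b&\tau/2\end{pmatrix},\qquad\det B(j)=\frac{j+1}{k-j}. \tag{2}$$
Since $b^2+\tau^2/4=(k+1)^2/4$, we have $b\ge(k+1-\tau)/2$. Hence
$$\tau\le\epsilon k/4\quad\Longrightarrow\quad b-|\delta|\ge\epsilon k/4\ \text{ throughout the bulk.} \tag{3}$$

For $\theta\in[0,\pi]$ let $w_\theta(j)=|W_j(e^{\mathrm i\theta})|=(2\sin\frac\theta2)^j(2\cos\frac\theta2)^{k-j}$. Its maximum over $\theta$, denoted $N(j)$, is attained at the angle $\theta_j$ with $j=k\sin^2(\theta_j/2)$. For $j$ in the bulk and $k^{-3}\le\theta\le\pi-k^{-3}$,
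$$k(\theta-\theta_j)^2/8\ \le\ \log\big(N(j)/w_\theta(j)\big)\ \lesssim\ k(\theta-\theta_j)^2. \tag{4}$$
Indeed, the weighted AM–GM inequality gives $w_\theta(j)\le N(j)\cos^k((\theta-\theta_j)/2)$. The upper bound follows from Taylor's theorem if $|\theta-\theta_j|\le\epsilon/2$, and from the trivial bound $O(k\log k)$ otherwise.

Finally, $\sum_j\binom kjK_i(j)^2=2^k\binom ki$ and $\binom kjN(j)^2\ge4^k/(k+1)$. So for integers $0\le i,j\le k$,
$$|K_i(j)|\le\sqrt{k+1}\,N(j)\,e^{-(k-2i)^2/4k}. \tag{5}$$

## 3 Sparsity and communication complexity

In this section we assume Theorem 1.1.

*Proof of Theorem 1.2.* Take $\epsilon=k^{-1/(12C)}$ and cover $[\epsilon k,(1-\epsilon)k]$ by $O(\sqrt k)$ intervals of length at most $\sqrt k$. There are $O(\epsilon k+k^{11/12}\log^Ck)$ accidental zeros in all, which gives the first claim.

For the second, take $\epsilon=1/4$. There are $O(k^{1/3}\log^{C+1}k)$ accidental zeros within $\sqrt{k\log k}$ of $k/2$, and each accounts for $O(2^k/\sqrt k)$ sets. The remaining levels contain $O(2^k/k^2)$ sets. Each class contains $2^{k-1}$ sets. □

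*Proof of Theorem 1.3.* Let $f$ have $s$ nonzero Fourier coefficients. The matrices of $f(x\oplus y)$ and $1-f(x\oplus y)$ have ranks $s$ and at least $s-1$. By the rank bound [MS82], a protocol has at least $s$ accepting leaves and $s-1$ rejecting leaves. Thus $2^{\mathrm{CC}(f)}\ge(2\rho-o(1))2^k$, and both lower bounds follow because $\mathrm{CC}(f)$ is an integer.

If $F(i)=F(k-i)$ for all $i$, Alice may complement her input so that $x_1=0$. She sends the other $k-1$ bits, and Bob announces the answer. □

## 4 Vanishing levels of symmetric Boolean functions

Fix a class that is not null, and let $\mathcal C$ be the set of integers of its parity $p$. Put $G(i)=F(i)+(-1)^pF(k-i)$ for $0\le i\le k$, and $G(i)=0$ elsewhere. At levels $j\in\mathcal C$,
$$\hat G(j):=\sum_iG(i)K_i(j)=2^{k+1}\hat f(j).$$

Let $C_0$ be a large constant. Suppose, toward a contradiction, that $\hat G$ has at least $T_0=\lceil k^{1/3}L^{C_0}\rceil$ zeros in $I\cap\mathcal C$. No implied constant will depend on $C_0$. We write $x\ll y$ if $y/x$ exceeds any prescribed power of $L$ once $C_0$ is large enough. Put $H=k^{1/6}$. Since $T_0\le\sqrt k+1$, the integer $k$ is large and $H\gg1$.

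**Lemma 4.1.** *There is an integer $T\in[T_0,k]$ such that, for all $j\in\mathcal C$ in the bulk,*
$$\hat G(j)=(-1)^{\lfloor j/2\rfloor}\sum_{\theta\in\Theta}q_\theta(j)w_\theta(j)+Y(j),\qquad Y=\sum_{s=0}^dE_sK_{d-s}, \tag{6}$$
*where the following hold with $r=\sqrt{T/k}$.*

1. *$\Theta\subset(0,\pi)$, and distinct points of $\Theta\cup\{0,\pi/2,\pi\}$ are at least $k^{-3}$ apart. Each $q_\theta$ is a nonzero real polynomial, with $|q_\theta(j)|\le e^T$ at the levels above. Give $\theta$ the weight $m_\theta=1+\deg q_\theta$. An interval of length $\varrho\ge r$ has total weight $\lesssim\varrho/r^2$.*
2. *We have $-1\le d<k/2$ and $\tau=k-2d+1\gtrsim rk$. If $d\ge0$, then $E_0\neq0$, the $E_s$ are integers, and $|E_s|\le\exp(\eta s+C\eta^{-1}\log k)$ for every $0<\eta\le1$.*
3. *Either $r\gtrsim1$, or some $j_1\in\mathcal C$ in the bulk, within $rk$ of $I$, has $|\hat G(j_1)|\ge k^{-6T}N(j_1)$.*
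4. *Either $\Theta\ne\emptyset$ or $d\ge0$. If $\pi/2\in\Theta$, the leading coefficient of $q_{\pi/2}$ has modulus at least $e^{-\tilde O(r^{-2})}$.*

We will often use the following consequences of $T\ge T_0$:
$$1/r\le k^{1/3}\ll T,\qquad r^3k\gg1.$$

### 4.1 The polynomial part

Assume that $d\ge1$. We parametrize the complex $j$ with $k-2j\notin[-2b,2b]$ by
$$k-2j=b(\zeta+1/\zeta),\qquad|\zeta|<1.$$
The point $\zeta=0$ corresponds to $j=\infty$.

**Lemma 4.2.** *The function $Z=Y/K_d$ is analytic in $|\zeta|<1$ and equals $E_0$ at $\zeta=0$. For $|\zeta|\le1-1/k$,*
$$|K_{d-1}/K_d|\le4k^2,\qquad\log|Z|\le\frac{C\log k}{1-|\zeta|}.$$

*Proof.* Put $p_i=K_i/\binom ki^{1/2}$. By (1),
$$(k-2j-\mathcal J)(p_0,\dots,p_{d-1})^{\mathsf T}=(0,\dots,0,bp_d)^{\mathsf T}.$$
Here $\mathcal J$ is symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\sqrt{i(k-i+1)}\le b$. Its spectrum lies in $[-2b,2b]$. Hence $K_d\ne0$ for $|\zeta|<1$, and for $i<d$,
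$$|K_i/K_d|\le|p_i/p_d|\le b/\mathrm{dist}(k-2j,[-2b,2b]).$$
On $|\zeta|=1-1/k$ this is at most $k^2$. The ratio $K_{d-s}/K_d$ vanishes to order $s$ at $\zeta=0$, so Schwarz's lemma bounds it by $4k^2|\zeta|^s$. Now sum over $s$, using Lemma 4.1(2) with $\eta=1-|\zeta|$. □

**Lemma 4.3.** *(a) Let $j_0\in I$. There are $\eta\approx\tau/k$ with $\eta\le\epsilon/1000$, a number $1\le\nu\lesssim1/\eta$, and a row vector $v$ of two real polynomials such that $Y=v\mathbf K$. Moreover, $|v|\le e^\nu$ on the disc $\mathcal D=\{|j-j_0|\le100\eta k\}$, and $|v|\ge e^{-\nu}$ somewhere in $|j-j_0|\le2\eta k$.*

*(b) If $\tau\le k/4$, then $|\mathbf K(j)|\ge k^{-C}e^{-\tilde O(\tau^2/k)}N(j)$ for integers $j$ in the bulk.*

*Proof.* Put $\beta_i=(k-2i)/(k+2)$ and $\xi=(k-2j)/(k+2)$. Recurrence (1) reads
$$y_{i+1}+y_{i-1}-2\xi y_i=\beta_i\Delta_i,\qquad\Delta_i=y_{i+1}-y_{i-1}.$$
For $j$ in the bulk and any real solution $y$, let $\mathcal E_i=y_i^2+y_{i-1}^2-2\xi y_iy_{i-1}\approx y_i^2+y_{i-1}^2$. Direct computation gives
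$$\mathcal E_{i+1}-\mathcal E_i=\beta_i\Delta_i^2,\quad 2(y_{i-1}-\xi y_i)=(\beta_i-1)\Delta_i,\quad 2(y_i-\xi y_{i-1})=(1+\beta_{i-1})\Delta_{i-1}. \tag{7}$$

We start with (b). Take $y_i=K_i(j)$. Then $\mathcal E_i$ is nondecreasing for $i\le k/2$. For $d\le i\le k/2$ we have $\beta_i\le\tau/k\le1/4$, and so $\Delta_i^2\lesssim\mathcal E_i$. Thus $\mathcal E_i\le e^{\tilde O(\tau^2/k)}\mathcal E_d$ for all $i\le k/2$. Since $N(j)\le2\sum_{i\le k/2}|K_i(j)|$ and $\mathcal E_d\le|\mathbf K|^2$, part (b) follows.

For (a), the last two identities in (7) give $\mathcal E_{i+1}\lesssim\Delta_i^2+\Delta_{i-1}^2$. Also $\beta_i\ge\tau/2k$ for $i<d$. So at $j=j_0$, the backward map $(y_{i+1},y_i)\mapsto(y_{i-1},y_{i-2})$ has norm at most $1-\tau/(kL^C)$ with respect to $\sqrt{\mathcal E}$. Extend this norm to a Hermitian norm on $\mathbb C^2$. Moving $j$ within $\mathcal D$ changes the map by $\tilde O(\eta)$. Take $\eta=\tau/(kL^{C'})$ with $C'$ a large constant. The norm of the map is then at most $e^{-4\eta}$ on $\mathcal D$.

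Iterating the backward recurrence gives $K_{d-s}=v^{(s)}\mathbf K$, with $|v^{(s)}|\le k^Ce^{-2\eta s}$ on $\mathcal D$. The vector $v=\sum_sE_sv^{(s)}$ satisfies the upper bound by Lemma 4.1(2).

For the lower bound, let $\zeta_1$ correspond to $j_0+\mathrm i\eta k$, so that $|\zeta_1|\le1-1/k$. For $\mathrm{Re}\,u\ge0$ put
$$\zeta(u)=\zeta_1\frac{1-u^\gamma}{1+u^\gamma},\qquad\gamma=1-1/\log k.$$
Since $\zeta(1)=0$, subharmonicity gives
$$0\le\log|E_0|\le\int_{\mathbb R}\log|Z(\zeta(\mathrm it))|\,\frac{dt}{\pi(1+t^2)}.$$
The quantity $1-|\zeta(\mathrm it)|$ is at least $1/k$ and at least $c\min(|t|,1/|t|)/\log k$. By Lemma 4.2, the positive part of the integral is $O(\log^3k)$, and hence so is the negative part.

It follows that $|Z(\zeta(\mathrm it))|\ge e^{-\tilde O(1/\eta)}$ for some $|t|\le\eta/L$. There $\zeta=\zeta_1(1+O(\eta/L))$, so $|j-j_0|\le2\eta k$. Finally, $|Z|\le k^C|v|$ at this point by Lemma 4.2. □

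### 4.2 Choosing a step

We need a step $h$ over which $\mathbf K$ hardly turns on $I$, but turns noticeably somewhere else. For row vectors $y,y'$, let $\det(y,y')$ be the determinant with these rows.

**Lemma 4.4.** *Suppose that $d>k^{1/3}$, and that $j_0\in I$ satisfies $|\delta(j_0)|\le b(1+H^{-2})$. There is a positive multiple $h$ of $4$, with $h(h+1/\eta)\lesssim k^{1/3}$, such that $M(j)=B(j+h-1)\cdots B(j)$ has the following properties.*

1. *After conjugation by a fixed diagonal matrix of condition number at most $k$, the matrix $M(j)$ is a positive multiple of $\mathrm{Id}+\tilde O(1/H)$ for every $j\in I$.*
2. *There are an interval $J\subseteq[j_0-2\eta k,j_0+2\eta k]$ and $0<\sigma\le1$ such that $\sigma|J|\gg h(h+1/\eta)$ and*
$$|\det(y,yM(j))|\ge\sigma\|M(j)\|\,|y|^2\qquad(j\in J,\ y\in\mathbb R^2).$$
3. *There are $\mu=k^{O(h)}$ and $1\le\kappa\lesssim1+h\eta$ such that $\|M\|\le\mu e^\kappa$ on $\mathcal D$ and $\|M\|\ge\mu e^{-\kappa}$ on $J$.*

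*Proof.* Suppose that $j$ is real and $|\delta|<b$. By (2), a diagonal matrix $\Lambda_j$ of condition number $\sqrt{(b+|\delta|)/(b-|\delta|)}$ conjugates $B(j)$ to $\sqrt{\det B(j)}$ times a rotation by
$$\omega(j)=\arctan\big(2\sqrt{b^2-\delta^2}/\tau\big).$$
Within distance $4H$ of $\mathcal D$, we have $|\det B|\approx1$ and $B(j')-B(j)=\tilde O(|j'-j|/k)$.

*Part 1.* If $\tau\le k^{5/6}$, then (3) gives $\pi/2-\omega\approx\tau/k\le1/H$, and we take $h=4$. If $\tau>k^{5/6}$ and $|\delta(j_0)|\le b(1-H^{-2})$, Dirichlet's theorem gives a multiple $h\le4H$ of $4$ with $h\omega(j_0)$ within $2\pi/H$ of $2\pi\mathbb Z$.

In both cases, conjugate by $\Lambda_{j_0}$, whose condition number is $O(H)$. For $j\in I$, each factor of $M(j)$ then differs from the conjugate of $B(j_0)$ by $\tilde O(H/\sqrt k)=\tilde O(H^{-2})$. Multiplying the $h$ factors proves the claim.

Otherwise $|\delta(j_0)|$ is within $bH^{-2}$ of $b$, and $\tau\gtrsim k$ by (3). One off-diagonal entry of $B$ is $\tilde O(H^{-2})$ near $I$. A diagonal conjugation of condition number $H$ makes both off-diagonal entries $\tilde O(1/H)$, and we take $h=4$.

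The bound on $h(h+1/\eta)$ holds because $1/\eta\lesssim k^{1/3}$ always, and $1/\eta\lesssim H$ when $\tau>k^{5/6}$.

*Part 2.* We have $\max(b,\tau)\ge k/3$ and $b\ge k^{2/3}/2$. Put $R_0=\min(\eta k,b)/10\approx\tau b/k$. Since $bH^{-2}\le k^{2/3}\le\eta k$, there is an interval $J_0\subseteq[j_0-2\eta k,j_0+2\eta k]$ of length $R_0$ on which $R_0\le|\delta|\le b-R_0$.

On $J_0$ we have $b-|\delta|\gtrsim b$. This follows from (3) if $\tau\le\epsilon k/4$, and from $R_0\gtrsim b$ otherwise. So $\Lambda_j$ has condition number $\tilde O(1)$. Up to a positive scalar, it conjugates $M(j)$ to a rotation by $h\omega(j)$ plus an error $\tilde O(h^2/k)$.

It therefore suffices to find $J\subseteq J_0$ on which $|\sin h\omega|\ge\sigma'$, with $\sigma'|J|\gg h(h+1/\eta)$. This inequality also gives $\sigma'\gg h^2/k$, so the error is negligible.

If $\tau\le k^{5/6}$, take $J=J_0$ and $\sigma'\approx\eta$. Then $\sigma'|J|\approx\eta^2k\gg1/\eta$, as required.

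If $\tau>k^{5/6}$, then $\omega$ is monotone on $J_0$, with
$$|\omega'|=\frac{\tau|\delta|}{2(j+1)(k-j)\sqrt{b^2-\delta^2}}\approx\Omega$$
for a number $\Omega$ satisfying $\tau R_0/(k^2b)\lesssim\Omega\lesssim1/k$. Let $\ell$ be the smaller of $1$ and the length of $h\omega(J_0)$. This image contains an interval of length $\ell/4$ at distance at least $\ell/4$ from $\pi\mathbb Z$. Let $J$ be its preimage, and let $\sigma'=\ell/8$. Then
$$\frac{\sigma'|J|}h\approx\min\Big(\Omega R_0^2,\frac1{h^2\Omega}\Big)\gtrsim\min\Big(\frac{\tau^4b^2}{k^5},k^{2/3}\Big)\gtrsim k^{1/3}\gg h+1/\eta .$$

*Part 3.* Fix $j_2\in J$ and put $\mu=(\det B(j_2))^{h/2}$. After conjugation by $\Lambda_{j_2}$, each factor of $M$ on $\mathcal D$ has norm at most $\mu^{1/h}(1+\tilde O(\eta))$. This gives the upper bound. The lower bound follows from $\|M\|^2\ge\det M$ and (2). □

### 4.3 Proof of Theorem 1.1

We show that $\hat G$ has $\tilde O(k^{1/3})$ zeros in $I\cap\mathcal C$. For large $C_0$ this contradicts our assumption, and the theorem follows.

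Let $Q$ be a sufficiently large fixed power of $L$, independent of $C_0$. Call $\theta\in\Theta$ *near* if $|\theta-\theta_j|\le Q^2r$ for some $j\in I$, and *far* otherwise. By Lemma 4.1(1), the near angles have total weight $m\lesssim1/r$. By (4),
$$\sum_{\theta\text{ far}}|q_\theta(j)|w_\theta(j)\le e^{2T-Q^4T/8}N(j)\qquad(j\in I\cap\mathcal C). \tag{8}$$
If $4\mid h$, then the term of $\theta$ in (6) is annihilated by $(\mathsf S^h-u_\theta)^{m_\theta}$, where $u_\theta=\tan^h(\theta/2)>0$. In the first three cases we use $h=4$, and count on one residue class modulo $4$ at a time.

**Case 1: $\tau>Qrk$.** Here $Y$ is negligible. By (5) and Lemma 4.1(2) with $\eta=r$, we have $|Y(j)|\le e^{-Q^2T/6}N(j)$ at every level.

Since $r\le2/Q$, Lemma 4.1(3) provides $j_1$. Some $\theta\in\Theta$ then has $|q_\theta(j_1)|w_\theta(j_1)\ge k^{-7T}N(j_1)$. Consequently $|q_\theta(j_1)|\ge k^{-7T}$ and $w_\theta(j_1)\ge k^{-8T}N(j_1)$. By (4), $|\theta-\theta_j|\lesssim r$ for $j\in I$, with a constant independent of $Q$. So $\theta$ is near, and $w_\theta\ge e^{-QT}N$ on $I$.

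Divide (6) by $(-1)^{\lfloor j/2\rfloor}w_\theta(j)$, and apply
$$\Pi=\prod_{\theta'\ne\theta\text{ near}}(\mathsf S^4-u_{\theta'}/u_\theta)^{m_{\theta'}}.$$
The result is the polynomial $\tilde q=\Pi q_\theta$ plus an error of at most $k^{O(m)}e^{-Q^2T/7}$.

Each factor of $\Pi$ has the form $(\mathsf S^4-1)+a$ with $|a|\ge k^{-C}$. On polynomials of degree less than $m$, the inverse of $\Pi$ is thus a polynomial of degree less than $m$ in $\mathsf S^4-1$, with coefficients at most $k^{O(m)}$. Hence $\max_{[0,2k]}|\tilde q|\ge k^{-7T-O(m)}$.

Factoring $\tilde q$ shows that $|\tilde q(j)|\ge k^{-8T}$ whenever $j\in I$ is at distance at least $1$ from its roots. This exceeds the error. The resulting sequence therefore has $\mathrm{alt}=O(m)$. By Lemma 2.1, $\hat G$ has $O(m)\lesssim k^{1/3}$ zeros.

From now on $\tau\le Qrk$, so $\tau\approx rk$.

**Case 2: $d\le k^{1/3}$.** Then $r\gtrsim1$, and $\Theta$ has total weight $m^*\lesssim1$. On a residue class modulo $4$, (6) is a real exponential polynomial with positive bases. By Rolle's theorem, it has at most $m^*+d$ zeros unless it vanishes identically.

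By Lemma 4.1(4), identical vanishing would require $\Theta=\{\pi/2\}$ and $Y=\pm2^{k/2}q_{\pi/2}$. But the leading coefficient of $Y$ has modulus at most $k^C$, while that of $2^{k/2}q_{\pi/2}$ has modulus at least $2^{k/2}e^{-\tilde O(1)}$.

**Case 3: $d>k^{1/3}$, and $|\delta|>b(1+H^{-2})$ throughout $I$.** By (3), $\tau\gtrsim k$, so again $m^*\lesssim1$. By Lemma 2.1, it suffices to bound the number of zeros in $I$ of
$$\tilde Y=\prod_{\theta\in\Theta}(\mathsf S^4-u_\theta)^{m_\theta}\,Y .$$
Let $m_0$ be the weight of $\pi/2$, or $0$ if $\pi/2\notin\Theta$. Then $m_0<d$, and all other angles have $|1-u_\theta|\ge k^{-C}$. Comparing leading coefficients gives $\tilde Y/K_d=a\zeta^{m_0}+\cdots$ with $|a|\ge e^{-\tilde O(1)}$.

The points of $I$ have $|\zeta|\le1-1/(2H)$. Consider $j$ on the ellipse $|\zeta|=1-1/(4H)$. On this ellipse $|k-2j|$ is smaller than on $I$, so $|k-j|\ge\epsilon k$. Its distance from the ellipse $|\zeta|=1-1/(8H)$ is at least $cb/H^2\gg m^*+1$.

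For $0\le l\le4m^*$, Lemma 4.2 and (2) now give
$$|Y(j+l)|\le e^{\tilde O(H)}|K_d(j+l)|\le e^{\tilde O(H)}k^{O(l)}|K_d(j)|.$$
Thus $\log|\tilde Y/K_d|\le\tilde O(H)$ on $|\zeta|=1-1/(4H)$. By Jensen's formula, there are $\tilde O(H^2)=\tilde O(k^{1/3})$ zeros with $|\zeta|\le1-1/(2H)$.

**Case 4: $d>k^{1/3}$, and $|\delta(j_0)|\le b(1+H^{-2})$ for some $j_0\in I$.** Apply Lemmas 4.3 and 4.4, and note that $\eta\approx r$. Let $u_1,\dots,u_m$ list the numbers $u_\theta$ for near $\theta$, each repeated $m_\theta$ times. Define
$$v_0=v,\qquad v_l(j)=\frac{v_{l-1}(j+h)M(j)-u_lv_{l-1}(j)}{\mu+u_l}.$$
We have $mh\lesssim k^{1/3}\ll T$. By Lemma 4.4(3), $|v_l|\le e^{\nu+m\kappa}$ on $|j-j_0|\le99\eta k$. Whenever $j$ and $j+mh$ lie in $I\cap\mathcal C$,
$$y(j):=\Big(\prod_{l=1}^m\frac{\mathsf S^h-u_l}{\mu+u_l}\Big)\hat G(j)=v_m(j)\mathbf K(j)+\mathrm{err}(j),\qquad|\mathrm{err}(j)|\le e^{-T}|\mathbf K(j)|. \tag{9}$$
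Indeed, the error comes from the far angles, and by (8) it is at most $k^{O(mh)}e^{2T-Q^4T/8}N(j)$. If a far angle exists, then $Q^2r<\pi$, so $\tau\le k/4$. Lemma 4.3(b) then gives $|\mathbf K|\ge e^{-Q^3T}N$.

Put $n=\lceil C(\nu+m\kappa)\log k\rceil$ with $C$ large. Then $n\lesssim h+1/\eta$, and hence
$$hn\lesssim k^{1/3},\qquad hn\ll\sigma|J|.$$
The discrete Wronskian is
$$\Psi(j)=\mu^{-1}\det\big(v_m(j),\,v_m(j+h)M(j)\big).$$
Both $|v_m|$ and $|\Psi|$ are at most $e^n$ on $|j-j_0|\le90\eta k$.

**Claim 4.5.** *There is $x\in J$ with $|v_m(x)|\ge e^{-n}$ and $|\Psi(x)|\ge e^{-n}$.*

*Proof.* Let $x_0$ be the midpoint of $J$, and put
$$\varphi(x)=\big(1-4(x-x_0)^2/|J|^2\big)^n,\qquad a_l=\max_J\varphi|v_l|.$$
Lemma 2.2, applied to a coordinate of $v$, gives $a_0\ge k^{-O(\nu)}$.

Suppose $a_l\ge e^{-n/10}$, and let the maximum be attained at $x$. Since $(3/4)^ne^{\nu+m\kappa}<e^{-n/10}$, the point $x$ lies in the middle half of $J$. The Taylor polynomial $q$ of $v_l$ at $x_0$, of degree $n$, approximates $v_l$ on $J$ to within $e^{-n}$. So $\varphi q$ has degree at most $3n$ and is bounded by $2a_l$ on $J$.

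By Bernstein's inequality, $\varphi q$ changes by $O(hn/|J|)a_l$ between $x$ and $x+h$. Also $\varphi(x+h)/\varphi(x)=1+O(hn/|J|)$. Therefore
$$|v_l(x+h)-v_l(x)|\le O(hn/|J|)\,|v_l(x)|\le\tfrac\sigma{10}|v_l(x)|.$$
With $M=M(x)$, Lemma 4.4(2) now gives
$$|\det(v_l(x),v_l(x+h)M)|\ge\tfrac\sigma2\|M\|\,|v_l(x)|^2. \tag{10}$$
For every $u>0$ it follows that
$$|v_l(x+h)M-uv_l(x)|\ge\max\big(\tfrac\sigma2\|M\|,\,u-2\|M\|\big)|v_l(x)|\ge\tfrac\sigma{10}(\|M\|+u)|v_l(x)|.$$
Thus $a_{l+1}\ge\frac\sigma{10}e^{-\kappa}a_l$. Since $\sigma\ge1/k$, induction gives $a_l\ge k^{-O(\nu+m\kappa)}\ge e^{-n/10}$ for all $l\le m$. Inequality (10) with $l=m$ finishes the proof. □

We now bound $\mathrm{alt}(y)$. Pass to the coordinates of Lemma 4.4(1), which changes our estimates only by factors $k^{O(1)}$. Cut the plane into sectors of angle at most $1/100$ by $O(1)$ lines through the origin, each at angle at least $1/1000$ from $v_m(x)$.

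Apply Lemma 2.2, with $R=2\eta k$, to $\Psi$ and to the components of $v_m$ normal to these lines. Apart from $O(n)$ exceptions, the integers of $I$ split into $O(n)$ intervals. On each of them $v_m$ stays in one sector, $\Psi$ has constant sign, and $|\Psi|\ge k^{-O(n)}$. The last bound also implies $|v_m|\ge k^{-O(n)}$.

Fix a residue class modulo $h$ contained in $\mathcal C$. Along it, $\mathbf K$ turns by $\tilde O(1/H)$ per step. Subdivide further, into $\tilde O(n+\sqrt k/(hH))$ blocks, so that $\mathbf K$ turns by at most $1/100$ within each block. In a given block, rotate coordinates so that $v_m=(U,V)$ with $|U|\le V/50$, and write $\mathbf K=(X_1,X_2)^{\mathsf T}$.

If $|X_1|\le|\mathbf K|/2$ at the first term, then $v_m\mathbf K$ has constant sign on the block, and its modulus is at least $|v_m||\mathbf K|/2$. By (9), $y$ has constant nonzero sign.

Otherwise $X_1$ has constant sign and $|X_1|\ge|\mathbf K|/3$. For consecutive terms $j,j+h$ of the block, put $(U^+,V^+)=v_m(j+h)M(j)$. By Lemma 4.4(1), $V^+>0$. Moreover,
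$$V\,y(j+h)-V^+y(j)=-\mu\Psi(j)X_1+V\,\mathrm{err}(j+h)-V^+\mathrm{err}(j),$$
where $V$ and $X_1$ are evaluated at $j$. The first term on the right has constant sign, and its modulus is at least $k^{-O(n+h)}|\mathbf K(j)|$. The other two are at most $k^{O(n+h)}e^{-T}|\mathbf K(j)|$ in modulus, and $n+h\ll T$. So the left side has constant sign, say positive. Then $y(j)\ge0$ implies $y(j+h)>0$.

In either situation $\mathrm{alt}(y)\le2$ on the block. Apply Lemma 2.1 $m$ times and sum over the residue classes. The number of zeros of $\hat G$ in $I\cap\mathcal C$ is
$$\tilde O\big(hm+hn+\sqrt k/H\big)=\tilde O(k^{1/3}).$$
This completes the proof of Theorem 1.1, given Lemma 4.1. □

## 5 From vanishing levels to a recurrence

In this section we prove Lemma 4.1. Fix $j_0\in I$. For an integer $T$, put $r=\sqrt{T/k}$ and $R=rk/L$. Call $T$ *quiet* if at least $T$ levels $j\in\mathcal C$ with $|j-j_0|\le R$ satisfy $|\hat G(j)|\le k^{-3T}N(j)$.

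By assumption $T_0$ is quiet. Let $T$ be the largest quiet integer in $[T_0,k/L^4]$, so that $TL\le R\le k/L^3$. If $2T>k/L^4$, then $r\gtrsim1$. Otherwise $2T$ is not quiet, although its window contains more than $2T$ levels of $\mathcal C$. This proves part 3.

### 5.1 A gap in the spectrum of $G$

Let $g(\theta)=\sum_iG(i)e^{-\mathrm i(i-k/2)\theta}$. Then $|g|\le3k$ and $g(-\theta)=(-1)^pg(\theta)$. By Parseval's identity, at levels $j\in\mathcal C$,
$$\pi|\hat G(j)|=\Big|\int_0^\pi g(\theta)w_\theta(j)\,d\theta\Big|.$$

**Lemma 5.1.** *Let $j'$ be real with $|j'-j_0|\le R$, and draw $\theta\in(0,\pi)$ with density proportional to $w_\theta(j')$. Then $|\mathbb E[g(\theta)e^{\mathrm ix\theta}]|\le e^{-T/4}$ for all real $|x|\le R/10$.*

*Proof.* Let $t$ be $\log\tan(\theta/2)$ minus its mean. The function $\mathbb Ee^{zt}$ is given by a Beta integral. For real $|z|\le10R$, the second derivative of its logarithm is
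$$\tfrac14\psi'\big(\tfrac{j'+z+1}2\big)+\tfrac14\psi'\big(\tfrac{k-j'-z+1}2\big)\le\tfrac2{\epsilon k},$$
where $\psi'(s)\le1/(s-\frac12)$ is the trigamma function. Hence $\mathbb Ee^{zt}\le e^{z^2/\epsilon k}\le e^{T/200}$.

So $\Phi(z)=\mathbb E[ge^{zt}]$ is analytic and bounded by $e^{T/100}$ on the complex disc $|z|\le10R$. By (4), $\int_0^\pi w_\theta(j)d\theta\ge k^{-C}N(j)$. Since $T$ is quiet, $|\Phi|\le k^{C-3T}e^{T/200}$ at $T$ points $z=j-j'$. These points lie in $[-2R,2R]$ and are at least $1$ apart.

Interpolate at these points, with Hermite's remainder integral on $|z|=10R$. For $|z|\le R$ this gives
$$|\Phi(z)|\le T(3R)^Tk^{C-3T}e^{T/200}+2(3/8)^Te^{T/100}\le e^{-T/2}.$$
By Cauchy's estimates, $|\mathbb E[gt^l]|\le l!\,R^{-l}e^{-T/2}$.

As a function of $t$, the angle $\theta$ is analytic on $|\mathrm{Im}\,t|\le1$, with $|d\theta/dt|\le2$. Put $\varrho=T/R\le1$. Then $|e^{\mathrm ix\theta}|\le e^{T/5}$ on $|t|\le\varrho$. The Taylor terms of $e^{\mathrm ix\theta}$ of degree less than $T$ therefore contribute at most $Te^{T/5-T/2}$ to the expectation.

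For every real $t$, the Taylor remainder is at most $3e^{T/5}(2|t|/\varrho)^T$. When $|t|\le\varrho/2$, this follows by summing the tail. Otherwise it follows by bounding the function and the polynomial separately. Finally,
$$\mathbb E(2|t|/\varrho)^T\le(5e)^{-T}\,\mathbb Ee^{10R|t|}\le e^{-2T}.\qquad\square$$

**Lemma 5.2.** *There is a two-sided rational linear recurrence sequence $P$, of order $\tilde O(r^{-2})$, that agrees with $G$ on $|i-k/2|\le R/11$ and satisfies $P(k-i)=(-1)^pP(i)$.*

*Proof.* Put $\alpha=R/2k$, $\theta^*=\theta_{j_0}$ and $n=\lceil k/2\rceil$. Define the cutoff
$$\chi(\theta)=\sum_{|2a-j_0|\le R}\binom na\sin^{2a}(\theta/2)\cos^{2n-2a}(\theta/2).$$
We have $0\le\chi\le1$. By Hoeffding's inequality, $1-\chi\le e^{-k\alpha^2/2}$ when $|\theta-\theta^*|\le\alpha$.

Each summand of $\chi$ is the density of Lemma 5.1 with $j'=2a$, times a constant at most $k$, times $\cos^{2n-k}(\theta/2)$. Hence
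$$\Big|\int_0^\pi g\chi e^{\mathrm ix\theta}d\theta\Big|\le e^{-T/5}\qquad(|x|\le R/10-1). \tag{11}$$

Following Fekete [Fek23], we next find an integer cosine polynomial that is small away from $\theta^*$. Let $\gamma=\cos(\alpha/2)$, and let $\mathsf T_l$ be the Chebyshev polynomials. Put $\phi_0=1$, and for $l\ge1$ put
$$\phi_l(\theta)=4\gamma^{2l}\,\mathsf T_l\big(\gamma^{-1}\cos\tfrac{\theta-\theta^*}2\big)\,\mathsf T_l\big(\gamma^{-1}\cos\tfrac{\theta+\theta^*}2\big).$$
This is $2\cos l\theta$ plus cosines of lower integer frequencies. On $[0,\pi]$, its modulus is at most $4\gamma^{2l}$ if $|\theta-\theta^*|\ge\alpha$, and at most $4\gamma^{2l}e^{2l\alpha}$ always.

Let $D_0=\lceil32\alpha^{-2}\log k\rceil\ll R$. By Minkowski's theorem, there are $|c_l|\le\gamma^{D_0-2l}$, not all zero, such that
$$A_0=\sum_{l=0}^{D_0}c_l\phi_l=\sum_{|l|\le D_0}a_le^{\mathrm il\theta}$$
has integer coefficients $a_l=a_{-l}$. Since $\gamma^{D_0}\le k^{-4}$ and $\alpha D_0\ll k\alpha^2\le T$, we have $|A_0(1-\chi)|\le k^{-2}$ on $[0,\pi]$, and $\sum|a_l|\le e^{T/10}$.

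By (11) and the symmetry of $g$, for $|i-k/2|\le R/11$ the integer
$$\sum_la_lG(i+l)=\frac1{2\pi}\int_{-\pi}^\pi gA_0e^{\mathrm i(i-k/2)\theta}d\theta$$
has modulus less than $1$. It is therefore zero. Let $P$ be the unique two-sided solution of this recurrence that agrees with $G$ on that range. Its symmetry follows from uniqueness. □

### 5.2 Proof of Lemma 4.1

Let $A\in\mathbb Z[z]$ be the primitive minimal polynomial of $P$, and let $D\lesssim r^{-2}$ be its degree. Then $A(0)\neq0$. If $P=0$, put $A=A_1=1$ and skip the next step.

**The roots of $A$.** Let $2D\le n\le R/11$. By Gauss's lemma, the integer multiples of $A$ of degree less than $n$ form a primitive sublattice of $\mathbb Z^n$. It has the same covolume as its orthogonal lattice, which has rank $D$. The orthogonal lattice contains $D$ consecutive length-$n$ windows of $P$, taken from the range where $P=G$. These are independent by minimality, and each has norm at most $k$. So the covolume is at most $k^D$.

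Gram–Schmidt, applied to $A,zA,z^2A,\dots$, expresses this covolume as a product of $n-D$ numbers $\|AA'\|_2$, with each $A'$ real and monic. For one of them,
$$\mathcal M(A)\le\|AA'\|_2\le k^{D/(n-D)}.$$

First take $n=\lfloor R/11\rfloor\gg D$. By Theorem 2.3, $\pm A$ is a product of cyclotomic polynomials. In particular, $P$ is integer valued. The roots of $A$ have orders at most $2D^2\le2k^{4/3}$, which gives the separation in part 1.

Next take $n=2D$ and reverse the coefficients of $AA'$. We obtain a real multiple $A_1$ of $A$, of degree at most $2D$, with $A_1(0)=1$ and $|A_1|\le k^2$ on the unit circle.

The mean of $\log|A_1|$ on the circle is nonnegative. So every arc of length $\varrho\in[r,\pi]$ has a point where $\log|A_1|\ge-O(\varrho^{-1}\log k)$. Within distance $10\varrho$ of the arc, $\log|A_1|\le O(\log k+D\varrho)$. Lemma 2.2 thus applies to $A_1$ around this arc, with $\nu\lesssim\varrho/r^2$. In particular, the arc contains $\tilde O(\varrho/r^2)$ roots of $A$, counted with multiplicity.

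**The exponential terms.** Put $i_0=\lfloor k/2\rfloor$ and $\mathcal P(z)=\sum_{s\ge0}P(i_0-s)z^s$. This is a rational function with reduced denominator $A$. The product $A_1\mathcal P$ is a polynomial of degree at most $2D$, with coefficients at most $k^C$ in modulus. Partial fractions give
$$\sum_{i=0}^kP(i)K_i(j)=-\sum_{A(\lambda)=0}\operatorname*{Res}_{z=\lambda}\ \mathcal P(z)z^{-i_0-1}W_j(z).$$

The roots $\pm1$ contribute nothing for $j$ in the bulk, since $W_j$ vanishes there to order at least $D$. A root $\lambda\ne\pm1$ of multiplicity $l$ contributes $W_j(\lambda)$ times a polynomial in $j$. Its degree is exactly $l-1$, because the logarithmic derivative of $(1-z)/(1+z)$ does not vanish.

For $j\in\mathcal C$, the contributions of $\lambda$ and $\bar\lambda$ are complex conjugates. By the symmetry of $P$, they are also equal. Since $W_j(e^{\mathrm i\theta})=e^{\mathrm ik\theta/2}(-\mathrm i)^jw_\theta(j)$, we obtain the first sum in (6). Here $\Theta$ consists of the arguments of the roots in the upper half-plane, and $m_\theta$ is the multiplicity. The root count above gives the bound on weights.

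To bound $q_\theta$, compute the residue on a circle about $\lambda$ with radius in $[k^{-6},2k^{-6}]$, chosen to stay at distance $k^{-8}$ from all roots of $A_1$. On this circle $|W_j|\le2w_\theta(j)$. Lemma 2.2 with $\varrho=r$ gives $|A_1|\ge e^{-\tilde O(1/r)}$ there. Hence $|q_\theta(j)|\le e^T$, and part 1 is proved.

**The remainder.** The integer sequence $G-P$ has the symmetry of $G$ and vanishes on $|i-k/2|\le R/11$. Let $d$ be the largest integer in $[0,k/2)$ at which it is nonzero, or $-1$ if there is none. Put $E_s=2(G-P)(d-s)$. Then (6) holds, and $\tau\ge R/11\gtrsim rk$.

Let $\Xi(z)=\sum_{s\ge0}E_sz^s$. The operator $A_1(\mathsf S)$ annihilates $P$, and $G-P$ vanishes on $(d,d+2D]$. So the coefficient of $z^s$ in $A_1\Xi$ is $2(A_1(\mathsf S)G)(d-s)$. Thus $A_1\Xi$ is a polynomial bounded by $k^C$ on the unit circle.

The rational function $\Xi$ has no poles in the open unit disc. On the circle, $\log|\Xi|\le\log(k^C/|A_1|)$, and the right side is nonnegative with mean $O(\log k)$. The Poisson inequality gives
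$$\log|\Xi(z)|\le\frac{O(\log k)}{1-|z|}.$$
Cauchy's estimate on $|z|=e^{-\eta}$ now proves part 2.

**Non-degeneracy.** Suppose $\Theta=\emptyset$ and $d=-1$. Then on each parity class in $[0,k]$, the sequence $G$ is a polynomial of degree at most $D\ll k$. It takes at most three values, so it is constant on each of them. Hence $\hat G(j)=c_1W_j(1)+c_2W_j(-1)=0$ for $0<j<k$. This is impossible, because our class is not null.

Finally, suppose that $\mathrm i$ is a root of $A$ of multiplicity $l$. The integer polynomial $A\mathcal P$ takes a nonzero Gaussian integer value at $\mathrm i$. The value of $A(z)/(z-\mathrm i)^l$ there has modulus at most $2^D$. The logarithmic derivative of $(1-z)/(1+z)$ has modulus $1$ at $\mathrm i$. By the residue formula, the leading coefficient of $q_{\pi/2}$ has modulus at least $1/(2^DD!)\ge e^{-\tilde O(r^{-2})}$. This proves part 4. □

## A Proofs of Lemmas 2.1 and 2.2

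*Proof of Lemma 2.1.* After dividing $y_t$ by $u^t$, we may assume $u=1$. Changing the sign of $y$ if necessary, take $t_1<\dots<t_n$ with $n=\mathrm{alt}(y)$ and $(-1)^ly_{t_l}\ge0$. For $l<n$ we have $(-1)^{l+1}(y_{t_{l+1}}-y_{t_l})\ge0$. So some $t\in[t_l,t_{l+1})$ satisfies $(-1)^{l+1}y'_t\ge0$. These indices show that $\mathrm{alt}(y')\ge n-1$. □

*Proof of Lemma 2.2.* Let $z_1$ be the given point with $|\phi(z_1)|\ge e^{-\nu}$. Jensen's formula on $|z-z_1|\le9R$ shows that there are $O(\nu)$ zeros within $5R$ of $z_1$.

Divide $\phi$ by the Blaschke product of its zeros in the disc $|z-z_1|<3R$. The quotient has no zeros in this disc, is bounded by $e^\nu$, and has modulus at least $e^{-\nu}$ at the center. By Harnack's inequality, its modulus is at least $e^{-O(\nu)}$ on $|z-z_1|\le2R$. At the points in question, each of the $O(\nu)$ Blaschke factors has modulus at least $k^{-10}/6$. □
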